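# Exact Sample Size Thresholds for Invariant Regression with Many Spurious Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian model behind Bayesian environment invariant regression, spurious predictors depend on the invariant predictors through coefficients that the fitted working model omits. We show that when this dependence is pervasive and the number $p$ of predictors diverges, a bounded sample determines the invariant set, and we find the smallest such sample. We assume centered data, a fixed number of environments, a bounded invariant coefficient vector and a known number $s$ of invariant predictors. No beta-min condition is used.

For fixed $s$ and unknown coefficients, uniformly consistent selection from one environment is possible if and only if there are at least $s+4$ observations. For independent Gaussian coefficients with known hyperparameters, the exact threshold can lie far below $s$: twenty observations recover a hundred invariant predictors, while nineteen cannot locate even one. Suppose further that $s\to\infty$, that $s\log p=o(p)$, and that spurious and irrelevant predictors both occur in positive proportions. Then recovery jumps from negligible to exact at $\sum_e n_e^2=4s$, where $n_e$ is the size of environment $e$. In that setting the working posterior needs at least of order $s\log(p/s)$ observations.

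## 1 Introduction

Invariant learning looks for the predictors that generate a response in the same way in every environment. The obstacle is that variables downstream of the response may predict it equally well.

Zhang, Shen and Zhang [1] model both kinds of variable jointly. In their model, a spurious predictor depends on the response through a coefficient $\alpha$ and on the invariant predictors through a vector $\zeta$. Their method, BEIR, fits a working model with $\zeta=0$. Its guarantees require a growing sample, at least $p$ observations per environment, minimum signal strengths, and a bound on $\zeta$ relative to $\alpha$. They leave richer dependence and high dimension as open directions.

An example suggests that these two directions belong together. Suppose that a few regulators drive a phenotype, and that thousands of readouts respond to both the phenotype and the regulators. A sample of $n$ cells gives only $n$ equations linking the phenotype to the regulators. Every readout gives $n$ more equations with the same regulators on the right-hand side.

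The analyst does not know which columns are readouts, so each new column is both new evidence and a new false candidate. We determine exactly when the evidence prevails.

### 1.1 Related work

Invariance was introduced as a tool for causal selection in [2]. Selection guarantees for invariance-penalized regression [3, 4] rest on minimum signal conditions and on sample sizes that grow with $p$. Worst-case recovery of an equal-variance Gaussian graph with in-degree $s$ takes of order $s\log(p/s)$ observations [5]. The closest precedents for our approach come from two other fields.

In panel econometrics, Parker and Sul [6] and Kapetanios, Pesaran and Reese [7] detect observed units that act as common factors. The latter rank units by their residual variance after principal components, and Algorithm 1 below adapts that idea. Both papers let the two dimensions of the panel diverge. Principal components with one dimension fixed go back to [8], and selection by distance from an estimated subspace goes back to MUSIC [9]. We obtain the least fixed sample size at which any procedure can succeed.

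In joint sparse recovery, several labelled response vectors share a support. Jin and Rao [10] found a sharp threshold for a fixed number of responses. Pal and Vaidyanathan [11] showed that, with uncorrelated coefficients, an exactly known $n\times n$ covariance identifies supports of size of order $n^2$; see also [12]. When the covariance is estimated, Fengler, Haghighatshoar, Jung and Caire [13] prove recovery under a condition that reads $n\gtrsim\sqrt s\log(p/s)$ in our notation.

The square-root phenomenon is due to those works. In our problem the extra responses are unlabelled and are themselves candidates. For this problem we obtain the threshold $2\sqrt s$, without a logarithmic factor and with a matching converse. All-or-nothing transitions are known for ordinary sparse regression [14]. To our knowledge, the thresholds proved here are new.

### 1.2 Our approach: spurious predictors as measurements

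We average over columns instead of rows. The resulting small matrix measures the realized values of the invariant predictors with a precision that improves as $p$ grows. This leads to three results.

First, for fixed $s$ and unknown but pervasive $\zeta$, uniformly consistent selection is possible exactly when $\sum_e(n_e-s-1)_+\ge3$. A procedure that runs in time linear in $p$ attains this threshold.

Second, for fixed $s$ and Gaussian coefficients with known hyperparameters, consistent selection is possible exactly when $\sum_e\sum_{i\le n_e}\min(i,s)>2s$. Both results settle the boundary case, and both extend to coefficients that vanish polynomially in $p$.

Third, the Gaussian threshold persists when $s\to\infty$ with $s\log p=o(p)$, provided that irrelevant predictors form a positive proportion. Below it, no estimator finds a positive fraction of the invariant set.

These results concern the model of [1] in a different asymptotic regime. They replace its signal conditions by a condition on the dependence that its working model discards.

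### 1.3 Organization

Section 2 gives the model, and Section 3 describes the estimators. Section 4 states the thresholds for fixed $s$ and the cost of the working model. Section 5 treats growing $s$, and Section 6 discusses limitations. All proofs are in the supplementary materials that follow the references.

## 2 Problem Setup

### 2.1 The joint model

There are $E$ environments of sizes $n_1,\dots,n_E$, with total size $N$. Write $y^{(e)},x_j^{(e)}\in\mathbb R^{n_e}$ for the response and the $j$th column in environment $e$. Omitting the superscript stacks the environments. For $T\subseteq[p]$, the matrix $X_T$ has columns $x_j$, $j\in T$.

The invariant set $I_0$ has known size $s\ge1$. The model of [1], without intercepts as in its theory, is

$$
\begin{aligned}
x_j^{(e)}&=\sigma_j^{(e)}\xi_j^{(e)}, && j\in I_0,\\
y^{(e)}&=X_{I_0}^{(e)}\beta+\sigma_y\varepsilon^{(e)},\\
x_j^{(e)}&=\alpha_j^{(e)}y^{(e)}+X_{I_0}^{(e)}\zeta_j^{(e)}+\sigma_j^{(e)}\xi_j^{(e)}, && j\notin I_0.
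\end{aligned}\tag{1}
$$

All $\xi_j^{(e)}$ and $\varepsilon^{(e)}$ are independent standard Gaussian vectors. A predictor outside $I_0$ is *irrelevant* if all its $\alpha$ and $\zeta$ coefficients vanish, and *spurious* otherwise.

In [1], the entries of $\beta$ are nonzero and each spurious predictor has some nonzero $\alpha_j^{(e)}$. Our upper bounds do not need these restrictions, and our lower bounds hold with them.

An estimator returns an $s$-subset of $[p]$. The norm $\|\cdot\|$ is Euclidean or Frobenius. For a tuple indexed by environments, squared norms are summed.

### 2.2 What the spurious predictors identify

Define

$$
R=\sum_{e}(n_e-s-1)_+,\qquad d(n,k)=\sum_{i=1}^n\min(i,k),\qquad D_k=\sum_e d(n_e,k),\qquad D=D_s .
$$

An informal count explains these quantities. Suppose that $\|\zeta_j^{(e)}\|^2$ is typically of order $p^{-a}$. The matrix $p^{-1}\sum_jx_j^{(e)}x_j^{(e)\top}$ then shows the contribution of $X_{I_0}^{(e)}$ with relative error $p^{a-1/2}$. Each number learned to that precision divides the roughly $p^s$ candidate sets by $p^{(1-2a)/2}$.

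With unknown coefficients, we learn the spans of the matrices $[X_{I_0}^{(e)},y^{(e)}]$. Given $y$, these have $sR$ free parameters. With isotropic coefficients of known scale, we learn the matrices $X_{I_0}^{(e)}X_{I_0}^{(e)\top}$, which have $D$ free parameters. Section 4 proves that both counts give exact thresholds.

## 3 Invariant Selection from Column Averages

### 3.1 Residual screening

Let the columns of $U^{(e)}$ be an orthonormal basis of the orthogonal complement of $y^{(e)}$, chosen as a function of $y^{(e)}$. Put

$$
z_j^{(e)}=U^{(e)\top}x_j^{(e)}\in\mathbb R^{n_e-1}.\tag{2}
$$

This projection removes every $\alpha_j^{(e)}$.

**Algorithm 1 (Residual screening).**

1. For each environment with $n_e\ge s+2$, compute $S^{(e)}=p^{-1}\sum_{j=1}^p z_j^{(e)}z_j^{(e)\top}$.
2. Let $\widehat Q^{(e)}$ project onto the orthogonal complement of the $s$ leading eigenvectors of $S^{(e)}$.
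3. Return the $s$ indices with the smallest scores $t_j=\big(\sum_e\|\widehat Q^{(e)}z_j^{(e)}\|^2\big)^{1/2}$, where the sum is over these environments.

For fixed sample sizes, the running time is linear in $p$.

### 3.2 Gaussian coefficient prior and Gram matching

We also study the following random-coefficient version of (1). All noise variances equal one, and $I_0$ is uniform over the $s$-subsets. Each $j\notin I_0$ is independently spurious with probability $\omega$, and is otherwise irrelevant. A spurious predictor has

$$
\alpha_j^{(e)}\sim N(0,\eta^2),\qquad \zeta_j^{(e)}\sim N(0,\nu^2\mathbf I_s),\tag{3}
$$

with all these coefficients independent. We call this whole specification *prior (3)*. Its law for $\alpha$ is the slab of [1], and its law for $\zeta$ has the form used in the simulations there.

For an $s$-set $T$, let $G_T=(X_T^{(e)}X_T^{(e)\top})_{e\le E}$. The *Gram matching estimator* minimizes $\|G_T-\widehat G\|$, where

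$$
\widehat G^{(e)}=\frac1{\omega\nu^2}\Big(\frac1p\sum_{j=1}^px_j^{(e)}x_j^{(e)\top}-\mathbf I-\omega\eta^2y^{(e)}y^{(e)\top}\Big).
$$

Neither estimator uses $\beta$ or the labels of the spurious predictors.

## 4 Theoretical Guarantees

### 4.1 Unknown coefficients

Fix $a\in[0,1/2)$ and $K>1$.

**Assumption 1.** For every environment:

1. All noise standard deviations lie in $[1/K,K]$, and $\|\beta\|\le K$.
2. The eigenvalues of $p^{-1}\sum_{j\notin I_0}\zeta_j^{(e)}\zeta_j^{(e)\top}$ lie in $[p^{-a}/K,\,Kp^{-a}]$.
3. $\max_{j\notin I_0}\|\zeta_j^{(e)}\|\le\log p$.

The case $a=0$ is what we call pervasive dependence. Positive $a$ lets the dependence vanish. The coefficients $\alpha_j^{(e)}$ are unrestricted, irrelevant predictors are allowed, and the environments need not differ.

Let $r_p=\inf_{\widehat I}\sup\mathbb P(\widehat I\ne I_0)$, where the supremum is over all $I_0$ and all parameters satisfying Assumption 1.

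**Theorem 1 (Minimax threshold).** *Fix $s,E,n_1,\dots,n_E$, and let $p\to\infty$.*

*(i) If $(1-2a)R>2$, the worst-case error probability of Algorithm 1 tends to zero.*

*(ii) If $(1-2a)R=2$, then $\liminf r_p>0$.*

*(iii) If $(1-2a)R<2$, then $r_p\to1$.*

For $a=0$ and equal sample sizes, the least sufficient size per environment is $s+4$ when $E=1$, $s+3$ when $E=2$, and $s+2$ when $E\ge3$. Some bounded sample suffices for every $a<1/2$, even though the omitted coefficients then have typical size $p^{-a/2}$.

### 4.2 Gaussian coefficients

**Assumption 2.** The data follow (1) under prior (3), with $\|\beta\|\le K$ and $\nu^2=\kappa p^{-a}/s$. The constants $\omega\in(0,1]$, $\eta>0$, $\kappa>0$ and $a\in[0,1/2)$ are fixed and known.

The vector $\beta$ may depend on $p$ and may be arbitrarily small.

**Theorem 2 (Threshold under the Gaussian prior).** *Under Assumption 2, fix $s,E,n_1,\dots,n_E$, and let $p\to\infty$.*

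*(i) If $(1-2a)D>2s$, the Gram matching estimator equals $I_0$ with probability tending to one.*

*(ii) If $(1-2a)D=2s$, every estimator satisfies $\liminf\mathbb P(\widehat I\ne I_0)>0$.*

*(iii) If $(1-2a)D<2s$, every estimator satisfies $\mathbb P(\widehat I\cap I_0=\emptyset)\to1$.*

*Parts (ii) and (iii) hold even if $\beta$ is known.*

For one environment and $a=0$, the least sufficient sample sizes are as follows.

| $s$ | 1 | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Unknown coefficients | 5 | 6 | 7 | 14 | 104 | 1004 |
| Gaussian coefficients | 3 | 3 | 4 | 6 | 20 | 63 |

For $s=100$, we have $d(19,100)=190$ and $d(20,100)=210$. One observation therefore separates finding nothing from finding everything. With Gaussian coefficients, $a=0$ and one observation per environment, exactly $2s+1$ environments are needed.

**Remark 1 (The full posterior).** Let $\Pi$ be the correctly specified posterior given the data $\mathcal D$, with $\beta$ known or drawn from a prior on $\{\|\beta\|\le K\}$. For any estimator,

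$$
\mathbb E\,\Pi(I_0\mid\mathcal D)=\mathbb E\sum_T\Pi(T\mid\mathcal D)^2\ge\mathbb P(\widehat I=I_0)^2 .
$$

A posterior draw is itself an estimator. Hence $\Pi$ concentrates on $I_0$ exactly in case (i).

### 4.3 The cost of the working model

After the continuous parameters are integrated out, the working posterior of [1] has the form

$$
\Pi_{\rm w}(T\mid\mathcal D)\ \propto\ m(y\mid X_T)\prod_{j\in T}m_1(x_j)\prod_{j\notin T}m_0(x_j\mid y).\tag{4}
$$

This holds for every deterministic choice of hyperparameters. Let $V$ be the set of predictors that are not spurious.

**Proposition 3.** *Under prior (3), fix $\omega<1$ and let $s/p\to0$. Any possibly randomized estimator based only on $(V,X_V,y)$ satisfies*

$$
\mathbb P(\widehat I=I_0)\le\frac{N\log(1+\|\beta\|^2)+2\log2}{2s\log\{(1-\omega)p/(2s)\}}+o(1).
$$

*The same bound holds for $\mathbb E\,\Pi_{\rm w}(I_0\mid\mathcal D)$.*

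This is the classical Fano bound for sparse regression, applied to (4). It also covers an idealized form of the refinement BEIR+ in [1], where an oracle deletes exactly the spurious predictors before feature selection. For bounded $\beta$, these procedures need $N\gtrsim s\log(p/s)$.

## 5 Extension to Growing Invariant Sets

The preceding theorems fix $s$. We now show that the Gaussian threshold holds even when $p$ is only slightly larger than $s\log s$.

**Assumption 3.** Assumption 2 holds with $a=0$ and $\omega<1$. The number $E$ is fixed, and

$$
s\to\infty,\qquad \frac{p}{s\log p}\to\infty,\qquad \frac1s\sum_en_e^2\to\rho\in(0,\infty).
$$

Using (2), collect the off-diagonal products of each column:

$$
\gamma_j=\big(z_{ji}^{(e)}z_{jl}^{(e)}\big)_{e\le E,\ i<l},\qquad \Gamma_T=\sum_{j\in T}\gamma_j .
$$

For distinct $s$-sets $T,T'$, let $\widehat\Gamma_{T,T'}$ be the average of $\gamma_j/(\omega\nu^2)$ over $j\notin T\cup T'$. Say that $T$ *beats* $T'$ if $\widehat\Gamma_{T,T'}$ is strictly closer to $\Gamma_T$ than to $\Gamma_{T'}$. The *tournament estimator* returns the set that beats all others, or an arbitrary set if there is none.

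**Theorem 4 (All-or-nothing transition).** *Suppose Assumption 3 holds.*

*(i) If $\rho>4$, the tournament estimator equals $I_0$ with probability tending to one.*

*(ii) If $\rho<4$, every estimator satisfies $\mathbb E|\widehat I\cap I_0|/s\to0$, even if $\beta$ is known.*

For one environment the critical sample size is $2\sqrt s$, with no dependence on $p,\omega,\eta,\kappa$ or $\beta$ at leading order. By Proposition 3, the working posterior is suboptimal by a factor of order at least $\sqrt s\log(p/s)$.

For $E$ equal environments, the critical total is $N=2\sqrt{Es}$. Environments known to share their coefficients could be merged into one. In this regime, therefore, independent variation of the spurious mechanisms raises the required sample size by the factor $\sqrt E$.

## 6 Discussion

When spurious predictors are numerous and depend pervasively on the invariant predictors, they can carry far more information about the invariant set than the response does. We have determined how far this reduces the sample size, both for unknown coefficients and under a Gaussian prior.

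The results have limitations. They assume that $s$ is known and that the noise is independent and Gaussian. With unknown intercepts, the upper bounds apply after centering, with $n_e-1$ in place of $n_e$, but we do not claim matching lower bounds in that case. The results concern the set $I_0$ only, since a bounded sample cannot estimate $\beta$ consistently. They are also asymptotic, and very large $p$ may be needed at the minimal sample size.

Finally, the estimators in Theorems 2 and 4 search over all $s$-sets. We do not know whether a polynomial-time method can reach $2\sqrt s$ when $s$ grows.

# Supplementary Materials

Let $\mathcal F$ be the $\sigma$-field generated by $(I_0,X_{I_0},y)$. "With high probability" means with probability tending to one. Positive constants $c,C$ may depend on the quantities held fixed. A *list* is a data-dependent, possibly randomized, family of $s$-sets.

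We use two standard inequalities.

* **Davis–Kahan** [17, Theorem 2]. Let $S,S'$ be symmetric, and suppose that the $s$th and $(s+1)$th largest eigenvalues of $S$ differ by $\delta>0$. The projections onto their $s$ leading eigenvectors differ in Frobenius norm by at most $2\sqrt2\|S-S'\|/\delta$.
* **Bernstein** [18, Section 2.8]. An average of $n$ independent centered variables with sub-exponential norms at most $b$ has absolute value at least $t$ with probability at most $2\exp\{-cn\min(t^2/b^2,t/b)\}$.

## S1 Lower bounds for lists

The method is to perturb the law of the columns outside $I_0$ and compare the result with a law that does not involve $I_0$. It combines the covering idea of [15] with the auxiliary-distribution converse of channel coding [16].

For a tuple $H$ of positive semidefinite matrices, let $f_{y,H}$ denote the law, and also the density,

$$
(1-\omega)N(0,\mathbf I_N)+\omega N\Big(0,\ \bigoplus_e\big(\mathbf I+\eta^2y^{(e)}y^{(e)\top}+\nu^2H^{(e)}\big)\Big).
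$$

Under prior (3) and given $\mathcal F$, the columns outside $I_0$ are i.i.d. with law $f_{y,G_{I_0}}$.

For $\Sigma,\Sigma'\succeq\mathbf I$, the two Kullback–Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ sum to

$$
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|^2\le\tfrac12\|\Sigma-\Sigma'\|^2.
$$

Convexity therefore gives

$$
\mathrm{KL}(f_{y,H}\,\|\,f_{y,H'})\le\tfrac12\nu^4\|H-H'\|^2.\tag{S1}
$$

**Lemma S1.** *Let $I_0$ be uniform. Independently draw $(X,y,H,H')$ with $X\in\mathbb R^{N\times s}$. Set $X_{I_0}=X$, and draw the other columns i.i.d. from $f_{y,H}$. Suppose that $p\nu^4\mathbb E\|H-H'\|^2\le2B$ and that, for some probability measure $Q_0$,*

$$
\mathrm{Law}(y,H',X)\le M\,Q_0(dy,dH')\,f_{y,H'}^{\otimes s}(dX).\tag{S2}
$$

*For a list $\mathcal L$ with at most $J$ members, put $u=\mathbb P(I_0\in\mathcal L)$ and $v=MJ/\binom ps$. If $v\le1/2$, then*

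$$
u\le\frac{B+\log2}{\log(1/v)}\qquad\text{and}\qquad 1-u\ge\tfrac14\exp(-2B).
$$

*Proof.* Let $\mathbb P'$ be the experiment in which the other columns are drawn from $f_{y,H'}$, and put $u'=\mathbb P'(I_0\in\mathcal L)$. Let $Q$ draw $(y,H')$ from $Q_0$ and then draw all $p$ columns from $f_{y,H'}$.

By (S2), the law of the data under $\mathbb P'$ given $I_0=T$ is at most $MQ$. Hence

$$
u'\le M\binom ps^{-1}\sum_TQ(T\in\mathcal L)\le v.
$$

By (S1) and the chain rule, both divergences between $\mathbb P$ and $\mathbb P'$ are at most $B$. Data processing for the event $\{I_0\in\mathcal L\}$ gives

$$
u\log\frac1{u'}-\log2\le B,\qquad (1-u')\log\frac1{1-u}-\log2\le B.
$$

Both claims follow. ∎

For the next lemma, fix $s$, the sample sizes, $\omega$ and $\eta$, and let $\nu^2\asymp p^{-a}$. In the experiment of Lemma S1, let $(X,y)$ have the law of $(X_{I_0},y)$ in (1), with unit variances and $\|\beta\|\le K$. Let $H^{(e)}=F^{(e)}F^{(e)\top}$ for a random $F\in\mathbb R^{N\times s}$.

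Let $\mathcal A_b$ be the event that all singular values of all $X^{(e)}$ and $[X^{(e)},y^{(e)}]$ lie in $[1/b,b]$. Here an $n\times k$ matrix has $\min(n,k)$ singular values. Then $\mathbb P(\mathcal A_b)\to1$ as $b\to\infty$, uniformly in $\beta$.

**Lemma S2.** *Let $\Delta\ge0$. Suppose that for each $b$ there is a constant $C_b$ such that, on $\mathcal A_b$,*

$$
\|F\|\le C_b,\qquad \sup_Z\mathbb P(\|F-Z\|\le\epsilon\mid X,y)\le C_b\,\epsilon^{Ns-\Delta}\quad(0<\epsilon\le1).
$$

*Put $g=s-(1-2a)\Delta/2$. If $g>0$, every list of size $o(p^g)$ contains $I_0$ with probability tending to zero. If $g=0$, every estimator has $\liminf\mathbb P(\widehat I\ne I_0)>0$.*

*Proof.* Take $b$ large and condition on $\mathcal A_b$. Fix $t\ge1$ and set $\epsilon=tp^{a-1/2}$, which is at most one for large $p$. Obtain $F'$ by adding to $F$ an independent uniform point of the $\epsilon$-ball in $\mathbb R^{Ns}$. Put $H'^{(e)}=F'^{(e)}F'^{(e)\top}$. Then $\|H-H'\|\le C\epsilon$, so we may take $B=Ct^2$.

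Given $(X,y)$, the density of $F'$ at $Z$ is $\mathbb P(\|F-Z\|\le\epsilon\mid X,y)$ divided by the volume of the $\epsilon$-ball. Thus $(X,y,F')$ has density at most $C\epsilon^{-\Delta}$ and lies in a fixed bounded set. On that set, $f_{y,H'}^{\otimes s}(X)\ge c$.

Let $Q_0$ be induced by drawing $(y,F')$ uniformly from a large fixed ball. Then (S2) holds with $M=C\epsilon^{-\Delta}$, and

$$
v\le CJt^{-\Delta}p^{-g},
$$

where $C$ does not depend on $t$ or $p$.

If $g>0$, take $t=1$. The first bound of Lemma S1 shows that the conditional success probability vanishes. Then let $b\to\infty$.

If $g=0$, then $\Delta>0$. Take $J=1$ and choose $t$ so large that $v\le1/2$. The error probability is then at least $\mathbb P(\mathcal A_b)\exp(-2Ct^2)/4$. ∎

## S2 Proof of Theorem 1

**Part (i).** All bounds below are uniform over Assumption 1. Write $\ell=\log p$. Consider an environment with $n_e\ge s+2$, and suppress its index.

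Put $W=U^\top X_{I_0}$. The conditional mean of each column of $X_{I_0}$ given $y$ is a multiple of $y$. Consequently, given $y$, the rows of $W$ are i.i.d. centered Gaussian with covariance

$$
\big\{\operatorname{diag}(\sigma_j^{-2})_{j\in I_0}+\beta\beta^\top/\sigma_y^2\big\}^{-1}.
$$

Its eigenvalues lie in $[(K^2+K^4)^{-1},K^2]$. With high probability, all $s$ singular values of $W$ therefore lie in $[1/\ell,\ell]$. We work on this event.

Given $\mathcal F$, we have $z_j=W\zeta_j+\sigma_j\xi_j'$ for $j\notin I_0$, with independent standard Gaussian $\xi_j'$. Hence

$$
\mathbb E[S\mid\mathcal F]=\Big(\frac1p\sum_{j\notin I_0}\sigma_j^2\Big)\mathbf I+\frac1pW\Big(\mathbf I_s+\sum_{j\notin I_0}\zeta_j\zeta_j^\top\Big)W^\top .
$$

The leading $s$-dimensional eigenspace is the column space of $W$, and the eigengap is at least $p^{-a}/(K\ell^2)$. Moreover,

$$
\mathbb E\big[\|S-\mathbb E[S\mid\mathcal F]\|^2\,\big|\,\mathcal F\big]\le p^{-2}\sum_{j\notin I_0}\mathbb E[\|z_j\|^4\mid\mathcal F]\le C\ell^8/p .
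$$

Let $Q$ project onto the orthogonal complement of the column space of $W$. Markov's inequality and Davis–Kahan give $\|\widehat Q-Q\|\le C\ell^7p^{a-1/2}$ with high probability. Also $\max_j\|z_j\|\le C\ell^2$ with high probability.

Let $t_j^0$ be the score computed with the $Q^{(e)}$ in place of the $\widehat Q^{(e)}$. With high probability,

$$
\max_j|t_j-t_j^0|\le\delta:=C\ell^9p^{a-1/2}.
$$

For $j\in I_0$, we have $t_j^0=0$. For $j\notin I_0$, the variable $(t_j^0)^2$ is at least $K^{-2}$ times a $\chi^2_R$ variable. Therefore

$$
\mathbb P\Big(\min_{j\notin I_0}t_j^0\le2\delta\Big)\le Cp\,\delta^R\to0,
$$

because $(1-2a)R>2$.

**Parts (ii) and (iii).** We put a prior on the parameters. Take unit variances, any fixed admissible $\beta$, uniform $I_0$, and $\nu^2=p^{-a}$. Independently for each environment, draw $(A^{(e)},w^{(e)})$ uniformly from a small ball around $(\mathbf I_s,0)$ in $\mathbb R^{s\times s}\times\mathbb R^s$.

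With independent standard Gaussian $h_j^{(e)}\in\mathbb R^s$ and $\tau_j^{(e)}\in\mathbb R$, set

$$
\zeta_j^{(e)}=\nu A^{(e)}h_j^{(e)},\qquad \alpha_j^{(e)}=\tau_j^{(e)}+\nu\, w^{(e)\top}h_j^{(e)}.
$$

If the ball is small enough in terms of $K$, the law of large numbers and Gaussian tail bounds show that Assumption 1 holds with high probability. Thus $r_p$ is at least the Bayes error under this prior minus $o(1)$.

This is the experiment of Lemma S2 with $\omega=\eta=1$ and

$$
F^{(e)}=X^{(e)}A^{(e)}+y^{(e)}w^{(e)\top}.
$$

On $\mathcal A_b$, the linear map $(A^{(e)},w^{(e)})\mapsto F^{(e)}$ has rank $s\min(n_e,s+1)$, and its nonzero singular values lie in $[1/b,b]$. Its argument has bounded density and bounded support. The hypothesis of Lemma S2 therefore holds with exponent

$$
\sum_es\min(n_e,s+1)=Ns-sR.
$$

So $\Delta=sR$ and $g=s\{1-(1-2a)R/2\}$. The lemma gives both claims. ∎

## S3 Proof of Theorem 2

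**Lemma S3.** *If $X\in\mathbb R^{n\times k}$ has full rank, then for $0<\epsilon\le1$ the set $\{Z\in\mathbb R^{n\times k}:\|ZZ^\top-XX^\top\|\le\epsilon\}$ has Lebesgue measure at most $C(X)\epsilon^{d(n,k)}$.*

*Proof.* The map $Z\mapsto ZZ^\top$ is proper. Its fibre over $XX^\top$ is compact and consists of matrices of rank $r=\min(n,k)$.

At such a matrix the derivative is $Y\mapsto YZ^\top+ZY^\top$. Its image consists of the symmetric matrices whose compression to $\ker Z^\top$ vanishes. The derivative therefore has rank

$$
\binom{n+1}2-\binom{n-r+1}2=d(n,k).
$$

Near each point of the fibre, some $d(n,k)$ entries of $ZZ^\top$ can thus be completed to smooth local coordinates. This gives the volume bound in a neighbourhood of that point. Finitely many such neighbourhoods cover the fibre. By properness, they cover the whole set for small $\epsilon$. Enlarging $C(X)$ handles the remaining $\epsilon\le1$. ∎

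**Counting near matches.** Put $\epsilon_p=p^{a-1/2}\log p$. Given $\mathcal F$, the columns outside $I_0$ are i.i.d. with second moments

$$
\mathbf I+\omega\eta^2y^{(e)}y^{(e)\top}+\omega\nu^2G_{I_0}^{(e)}.
$$

The columns in $I_0$ contribute $O_P(1/p)$ to the column average. Chebyshev's inequality then gives $\|\widehat G-G_{I_0}\|\le\epsilon_p$ with high probability.

Let $\mathcal N_k$ count the $s$-sets $T$ with $|T\setminus I_0|=k$ and $\|G_T-G_{I_0}\|\le2\epsilon_p$. We have

$$
G_T-G_{I_0}=G_{T\setminus I_0}-G_{I_0\setminus T}.
$$

Given $\mathcal F$, the matrix $X_{T\setminus I_0}$ has density at most one. Applying Lemma S3 in each environment yields

$$
\mathbb E[\mathcal N_k\mid\mathcal F]\le C(X_{I_0})\,p^k\epsilon_p^{D_k}.
$$

The factor $C(X_{I_0})$ is finite almost surely, and its law does not depend on $p$.

Put $g=s-(1-2a)D/2$. The function $k\mapsto D_k$ is concave and vanishes at zero, so $D_k\ge kD/s$. Therefore

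$$
\mathcal N_k=O_P\big(p^{gk/s}\log^Dp\big),\qquad 0\le k\le s.\tag{S3}
$$

**Part (i).** Here $g<0$. By (S3), with high probability $\mathcal N_k=0$ for all $k\ge1$. A minimizer $T$ of $\|G_T-\widehat G\|$ satisfies $\|G_T-G_{I_0}\|\le2\epsilon_p$ with high probability, and so equals $I_0$.

**Part (ii).** Put $F^{(e)}=X_{I_0}^{(e)}O^{(e)}$, with independent Haar orthogonal $s\times s$ matrices $O^{(e)}$. Then $F^{(e)}F^{(e)\top}=G_{I_0}^{(e)}$, so the data follow the experiment of Lemma S2.

In one environment, let $r=\min(n_e,s)$, and let $Y\in\mathbb R^{s\times r}$ contain the right singular vectors of $X_{I_0}^{(e)}$. On $\mathcal A_b$, confining $F^{(e)}$ to an $\epsilon$-ball confines $O^{(e)\top}Y$ to a $b\epsilon$-ball. The latter matrix is uniform on the compact manifold of orthonormal $r$-frames in $\mathbb R^s$, whose dimension is

$$
rs-\binom{r+1}2=n_es-d(n_e,s).
$$

The probability is thus at most $C_b\epsilon^{n_es-d(n_e,s)}$. Multiplying over environments shows that Lemma S2 applies with $\Delta=D$. Its case $g=0$ is part (ii).

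**Part (iii).** Now $g>0$. Put $J=p^{g(1-1/(2s))}$. By (S3), $\sum_{k\le s-1}\mathcal N_k\le J$ with high probability.

Given an estimator $\widehat I$, define for each $j\in\widehat I$

$$
\mathcal L_j=\{T:\ |T|=s,\ j\in T,\ \|G_T-\widehat G\|\le\epsilon_p\}.
$$

Let $\mathcal L$ be the union of those $\mathcal L_j$ with at most $J$ members. Then $|\mathcal L|\le sJ=o(p^g)$.

On the high-probability events above, any $j\in\widehat I\cap I_0$ has $I_0\in\mathcal L_j$ and $|\mathcal L_j|\le J$. Hence, by Lemma S2,

$$
\mathbb P(\widehat I\cap I_0\ne\emptyset)\le\mathbb P(I_0\in\mathcal L)+o(1)\to0.\qquad∎
$$

## S4 Proof of Proposition 3

Given $V$, the set $I_0$ is uniform among the $s$-subsets of $V$, and $X_V$ is a standard Gaussian matrix independent of $I_0$. Each coordinate of $y$ has variance $1+\|\beta\|^2$. The mutual information between $I_0$ and $(X_V,y)$ is therefore at most $\frac N2\log(1+\|\beta\|^2)$.

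Fano's inequality bounds the conditional success probability by

$$
\frac{\frac N2\log(1+\|\beta\|^2)+\log2}{\log\binom{|V|}s}.
$$

With high probability $|V|\ge(1-\omega)p/2$, and always $\binom{|V|}s\ge(|V|/s)^s$. This proves the first claim.

For $T\subseteq V$, the factors of (4) indexed by $j\notin V$ do not depend on $T$. A draw from $\Pi_{\rm w}$ conditioned on $T\subseteq V$ is thus an estimator based on $(V,X_V,y)$. Fano's inequality applies whatever the size of the set drawn. The conditioning can only increase the mass of $I_0$, which proves the second claim. ∎

## S5 Proof of Theorem 4

Write

$$
q=p/s,\qquad L=\log q,\qquad \bar n=\max_en_e,\qquad m=\sum_e\binom{n_e-1}2 .
$$

Then $\gamma_j\in\mathbb R^m$. Assumption 3 gives $N=O(\sqrt s)$ and $q/\log p\to\infty$. It also shows that $m$ and $D$ both equal $(\rho/2+o(1))s$.

The number of $s$-sets with $|T\setminus I_0|=k\ge1$ is at most

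$$
\binom sk\binom pk\le\exp\{kL+2k\log(\mathrm es/k)\}\le\exp(kL+2s).\tag{S4}
$$

### S5.1 Anti-concentration with explicit constants

The constants in Lemma S3 depend on the dimension, so we need a replacement. Given $\mathcal F$, the vectors $z_j$, $j\notin I_0$, are i.i.d. Each is a standard Gaussian vector plus an independent shift. Let $S_k$ be a sum of $k$ independent copies of $\gamma_j$ under this conditional law, and define

$$
\Psi_k(\lambda)=\sup_{w\in\mathbb R^m}\mathbb E\big[\exp(-\lambda\|S_k-w\|^2)\mid\mathcal F\big].
$$

**Lemma S4.** *Let $\lambda>0$.*

*(a) If $k\ge2\bar n$, then $\Psi_k(\lambda)\le(\lambda k)^{-m/2}$.*

*(b) For any $k\ge1$, with $t=\lceil2\bar n/k\rceil$, we have $\Psi_k(\lambda)\le(1+\lambda kt)^{-m/(12t)}$.*

*Proof.* (a) It suffices to show that $S_k$ has density at most $(\pi k)^{-m/2}$, since $\int\exp(-\lambda\|x\|^2)\,dx=(\pi/\lambda)^{m/2}$.

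Condition on the shifts, which makes the environments independent. In one environment put $n=n_e-1$. The $k$ vectors form a matrix with independent Gaussian rows $r_1,\dots,r_n\in\mathbb R^k$, each with identity covariance. As in Bartlett's decomposition, define

$$
w_i=(\langle r_i,r_l\rangle)_{l<i},\qquad \delta_i=\operatorname{dist}\big(r_i,\operatorname{span}(r_1,\dots,r_{i-1})\big).
$$

The $w_i$ are the coordinates of $S_k$ from this environment.

Given the earlier rows, $w_i$ and $\delta_i$ are independent. The vector $w_i$ is Gaussian with covariance determinant $\prod_{l<i}\delta_l^2$, so its density is at most $(2\pi)^{-(i-1)/2}\prod_{l<i}\delta_l^{-1}$. The variable $\delta_i^2$ is noncentral chi-square and stochastically dominates $\chi^2_{k-i+1}$. Consequently,

$$
\mathbb E[\delta_i^{-(n-i)}\mid r_1,\dots,r_{i-1}]\le(k-n)^{-(n-i)/2}.
$$

For even $n-i$, this follows from $\mathbb E(\chi^2_f)^{-h}=\prod_{l=1}^h(f-2l)^{-1}$. For odd $n-i$, apply Lyapunov's inequality with the next even exponent.

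Take Borel sets $B_i\subseteq\mathbb R^{i-1}$, and integrate $\prod_{i\ge2}\mathbf 1\{w_i\in B_i\}$ over the rows in reverse order. After rows $n,\dots,i+1$ have been integrated, the accumulated random factor is $\prod_{l\le i}\delta_l^{-(n-i)}$. The two conditional bounds allow row $i$ to be integrated next. The result is

$$
\mathbb P(w_i\in B_i\text{ for all }i\ge2)\le\{2\pi(k-n)\}^{-\binom n2/2}\prod_{i\ge2}\operatorname{Leb}(B_i).
$$

Since $2(k-n)\ge k$, multiplying over environments gives the density bound.

(b) We use characteristic functions, as in Esseen's bound for concentration functions. Let $\varphi$ be the characteristic function of $S_k$, and let $\tau\sim N(0,2\lambda\mathbf I_m)$. Then $\exp(-\lambda\|x\|^2)=\mathbb E\exp(\mathrm i\langle\tau,x\rangle)$. With $S'_{kt}$ an independent copy of $S_{kt}$, part (a) gives

$$
\Psi_k(\lambda)\le\mathbb E|\varphi(\tau)|\le\big(\mathbb E|\varphi(\tau)|^{2t}\big)^{1/(2t)}
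=\big(\mathbb E\exp(-\lambda\|S_{kt}-S'_{kt}\|^2)\big)^{1/(2t)}\le(\lambda kt)^{-m/(4t)}.
$$

This proves (b) when $\lambda kt\ge\mathrm e$. Otherwise put $\lambda_0=\mathrm e/(kt)$. Jensen's inequality gives

$$
\Psi_k(\lambda)\le\Psi_k(\lambda_0)^{\lambda/\lambda_0}\le\exp\Big(-\frac m{4t}\cdot\frac{\lambda kt}{\mathrm e}\Big),
$$

which also implies (b). ∎

### S5.2 A regularity event

For a large constant $b$, define

$$
\mathcal B_b=\big\{\|G_{I_0}-s\mathbf I\|\le bs,\ \|y\|\le b\sqrt N\big\}.
$$

We have $\mathbb E\|G_{I_0}-s\mathbf I\|^2=s\sum_en_e(n_e+1)$ and $\mathbb E\|y\|^2\le(1+K^2)N$. Hence $\mathbb P(\mathcal B_b^c)\le C/b^2$. It suffices to prove both parts on $\mathcal B_b$ for each fixed $b$, and then let $b\to\infty$. From here on, constants may depend on $b$.

Given $\mathcal F$, the vector $z_j$ for $j\notin I_0$ is a mixture of $N(0,\mathbf I)$ and $N(0,\Sigma)$, where

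$$
\Sigma=\bigoplus_e\big(\mathbf I+\nu^2U^{(e)\top}G_{I_0}^{(e)}U^{(e)}\big).
$$

On $\mathcal B_b$, we have $\|\Sigma\|_{\rm op}\le C$ and $\nu^2\|\Gamma_{I_0}\|\le\kappa b$.

Fix $v\in\mathbb R^m$. Under either mixture component, $\langle v,\gamma_j\rangle$ is a Gaussian quadratic form with mean at most $C\|v\|$ in absolute value. Its centered part is a weighted sum of independent centered $\chi_1^2$ variables, whose squared weights sum to at most $C\|v\|^2$. Thus, on $\mathcal B_b$ and conditionally on $\mathcal F$,

$$
\mathbb E[\gamma_j\mid\mathcal F]=\omega\nu^2\Gamma_{I_0},\qquad \|\langle v,\gamma_j\rangle\|_{\psi_1}\le C\|v\|,\tag{S5}
$$

where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

### S5.3 Exact recovery when $\rho>4$

Fix $T\ne I_0$. Condition on $\mathcal F$ and on the columns in $T$, and put $v=\Gamma_{I_0}-\Gamma_T$. The set $I_0$ fails to beat $T$ exactly when

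$$
\langle\widehat\Gamma_{I_0,T}-\Gamma_{I_0},v\rangle\le-\|v\|^2/2 .
$$

The average defining $\widehat\Gamma_{I_0,T}$ has at least $p/2$ conditionally i.i.d. terms. By (S5) and Bernstein's inequality, the failure probability is at most

$$
2\exp\{-cp\min(\|v\|^2/s^2,\|v\|/s)\}\le2\exp(-\lambda\|v\|^2)+2\exp(-cp),\qquad\lambda=cq/s .
$$

The second term is negligible after a union bound, since $\log\binom ps=o(p)$. If $|T\setminus I_0|=k$, then $v$ is an $\mathcal F$-measurable vector minus a copy of $S_k$. It remains to show that

$$
\sum_{k=1}^s\binom sk\binom pk\Psi_k(\lambda)\to0.\tag{S6}
$$

*Terms with $k\ge s/100$.* By (S4) and Lemma S4(a), the logarithm of each term is at most

$$
sL+2s-\frac m2\log(cq/100)=-(\rho/4-1+o(1))sL.
$$

Their sum vanishes.

*Terms with $k<s/100$.* Put $x=kt/s$, with $t$ as in Lemma S4(b). Since $kt\le k+2\bar n$, for large $s$ we have $x\le1/50$ and $x\le C\sqrt{k/s}$. Since $m\ge2s$ eventually, the lemma gives

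$$
-\log\Psi_k(\lambda)\ge\frac k6\Phi(x),\qquad\Phi(x):=\frac{\log(1+cqx)}x .
$$

The function $\Phi$ is decreasing, so $\Phi(x)\ge\Phi(1/50)\ge24L$ eventually.

Next put $A_p=\log(1+cq/\log p)$, which tends to infinity. Considering $x\le1/\log p$ and $x>1/\log p$ separately gives

$$
\Phi(x)\ge A_p\min(\log p,1/x).
$$

Both $\log p$ and $1/x$ are at least a constant multiple of $\log(\mathrm es/k)$. Hence $\Phi(x)\ge24\log(\mathrm es/k)$ eventually, uniformly in $k$.

Averaging the two lower bounds yields $\Phi(x)/6\ge2L+2\log(\mathrm es/k)$. By (S4), the $k$th term of (S6) is at most $q^{-k}$. These terms also sum to $o(1)$, which proves part (i).

### S5.4 Vanishing overlap when $\rho<4$

Put $g=1-\rho/4>0$.

*Step 1: short lists fail.* Condition on $\mathcal B_b$, with $b$ so large that $\mathbb P(\mathcal B_b)\ge1/2$. For large $s$, the tuples of symmetric matrices form a space of dimension $D$. The positive semidefinite tuples within distance $bs$ of $s\mathbf I$ contain an $(s/\sqrt q)$-net of size at most $(1+2b\sqrt q)^D$.

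Let $H=G_{I_0}$, and let $H'$ be a nearest net point. In Lemma S1 we may take $B=\kappa^2s/2$.

Let $Q_0$ be uniform on the product of $\{\|y\|\le b\sqrt N\}$ and the net. The ball has volume at most $C^N$, and the density of $y$ given $X_{I_0}$ is at most one. The standard Gaussian density is at most $f_{y,H'}/(1-\omega)$. So (S2) holds with

$$
M=2(1-\omega)^{-s}C^N(1+2b\sqrt q)^D=\exp\{(\rho/4+o(1))sL\}.
$$

Also $\binom ps\ge\exp(sL)$. By Lemma S1, for each fixed $g'<g$, a list with at most $\exp(g'sL)$ members contains $I_0$ with conditional probability $O(1/L)$.

*Step 2: positive overlap would give a short list.* Fix $0<\theta<g/2$, and define

$$
\widehat\Gamma=\frac{\sum_{j=1}^p\gamma_j}{1+\omega\nu^2(p-s)},\qquad r^2=\frac{s^2\sqrt L}q .
$$

By (S5), $\widehat\Gamma$ is conditionally unbiased for $\Gamma_{I_0}$, with mean squared error at most $Cms^2/p\le Cs^2/q$. Thus $\|\widehat\Gamma-\Gamma_{I_0}\|\le r$ with high probability.

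Let $\mathcal N$ count the $s$-sets with $|T\cap I_0|\ge\theta s$ and $\|\Gamma_T-\Gamma_{I_0}\|\le2r$. Write $k=|T\setminus I_0|$. By (S4), there are at most $\exp\{(\theta+o(1))sL\}$ sets with $k<\theta s$.

For $\theta s\le k\le(1-\theta)s$, Markov's inequality and Lemma S4(a) with $\lambda=q/s$ give

$$
\mathbb P(\|\Gamma_T-\Gamma_{I_0}\|\le2r\mid\mathcal F)\le\exp(4s\sqrt L)\,(\theta q)^{-m/2}.
$$

Combining this with (S4) and $\theta<g-\theta$, we obtain

$$
\mathbb E[\mathcal N\mid\mathcal F]\le\exp\{(g-\theta+o(1))sL\}.
$$

So $\mathcal N\le J:=\exp\{(g-\theta/2)sL\}$ with high probability.

Given an estimator $\widehat I$, define for every $A\subseteq\widehat I$ with $|A|\ge\theta s$

$$
\mathcal L_A=\{T:\ |T|=s,\ A\subseteq T,\ \|\Gamma_T-\widehat\Gamma\|\le r\}.
$$

Let $\mathcal L$ be the union of those $\mathcal L_A$ with at most $J$ members. Then $|\mathcal L|\le2^sJ$, so Step 1 applies to $\mathcal L$.

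Suppose that $|\widehat I\cap I_0|\ge\theta s$ and that the two high-probability events of this step hold. Taking $A=\widehat I\cap I_0$ shows that $I_0\in\mathcal L$. Therefore

$$
\mathbb P(|\widehat I\cap I_0|\ge\theta s\mid\mathcal B_b)\to0.
$$

Letting $b\to\infty$ and then $\theta\to0$ proves part (ii). ∎
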